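\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mrp}{\mathrm{p}}
\newcommand{\bop}{\boldsymbol{p}}
\newcommand{\bom}{\boldsymbol{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ep}{\hbox{ }\hfill$\Box$}

\newtheorem{Theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Universality of mean-field neural networks:\\ a short proof by quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pham and Warin that cylindrical neural
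networks approximate mean-field functions in mean square, for any training
measure on the Wasserstein space. The input measure is rounded to finitely many
points, the outer network is fitted, and the inner network is fitted last. The
proof rests on dominated convergence, Jensen's inequality and approximation by
networks in finite dimension. It needs no compact sets, no density theorem on
the Wasserstein space and no clipping network. It also avoids a step of the
original proof that fails for measures with unbounded support. Finally, we
include a proof of the companion theorem on bin density networks.
\end{abstract}

\section{Introduction}

Value functions and feedback controls in mean-field games and control have the
form $V(x,\mu)$, where $x$ is the state of one agent and $\mu$ is the
distribution of the population. To learn such a function, a network must accept
a probability measure as an input.

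Pham and Warin \cite{PW} study two architectures for this purpose. A bin density
network reads a histogram of $\mu$ on a fixed box. A cylindrical network has the
form $\Psi(x,\int\varphi\,\dd\mu)$, where $\Psi$ and $\varphi$ are feedforward
networks, as in DeepSets \cite{Z}. Each comes with a universal approximation
theorem. We regard the cylindrical one, Theorem \ref{thm:cyl} below, as the main
theorem: it is the one that concerns the whole Wasserstein space, and the one
used or adapted in \cite{AHR,LYS,MPW}.

In this note we prove it in full generality by three successive approximations:
\[
V(x,\mu)\;\approx\;V\Big(x,\sum_{j=1}^k\mu(B_j)\delta_{x_j}\Big)
\;\approx\;\Psi\big(x,(\mu(B_j))_{j\le k}\big)
\;\approx\;\Psi\Big(x,\int\varphi\,\dd\mu\Big),
\]
where $B_1,\dots,B_k$ partition $\R^d$. Two observations keep the argument short.
The error is an integral, so that once $V$ is truncated, convergence for each
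fixed $\mu$ is enough. Moreover, if the bounded continuous network $\Psi$ is
chosen \emph{before} $\varphi$, it supplies both the continuity and the
domination needed in the last step. Nothing has to be uniform in $\mu$.

\medskip

{\it Related works.} The proofs known to us of this theorem and of its variants
start from uniform approximation on a compact set. The proof in \cite{PW} invokes
the density of cylindrical polynomials \cite{GPW} and replaces the polynomials by
networks. It then controls the error outside the compact set with the clipping
lemma of \cite{LMK}. The same plan is followed for labelled measures in
\cite{MPW}, with the Stone--Weierstrass argument written out, while \cite{AHR}
treats conditional laws using Fourier features on compact sets. Uniform
approximation on compact sets of measures is also studied in \cite{PK,YLD}.

The work closest to ours is by De Bie, Peyr\'e and Cuturi \cite{DPC}. They prove
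uniform universality for measures on a compact domain by reducing a measure to
its weights on a grid, computed with hat functions. Our first approximation is
this idea, with classical nearest-neighbour quantization \cite{GL} in place of
hat functions. Dominated convergence along finite-dimensional projections is
used by Galimberti \cite{G} for other architectures on Banach spaces, and the
truncation of $V$ is as in \cite{LMK,PW}. Our contribution is to arrange these
known ingredients so that the uniform theorem is not needed at all.

\medskip

Section \ref{sec:MF} describes the networks, states the two theorems and compares
our argument with the original one. All proofs are in Appendix \ref{sec:app}. The
main one is in Section \ref{sec:proofcyl}, and does not depend on Section
\ref{sec:proofbin}.

\medskip

\noindent{\bf Notations.} We write $\Pc_2(\R^d)$ for the probability measures on
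$\R^d$ with finite second moment. This is a separable metric space for the
distance $\Wc_2$, where $\Wc_2^2(\mu,\mu')$ is the infimum of $\E|Y-Y'|^2$ over
all couplings $Y\sim\mu$, $Y'\sim\mu'$. It carries its Borel $\sigma$-field. For a
function $\phi$ on $\R^d$, possibly vector-valued, we put
$\langle\phi,\mu\rangle=\int\phi\,\dd\mu$ and
$|\phi|_\mu^2=\int|\phi|^2\,\dd\mu$. The simplex of probability vectors in $\R^k$
is $\Sc_k$.

\section{Approximating mean-field functions}\label{sec:MF}

\subsection{Feedforward networks}

We fix a continuous activation $\sigma$ from which one can build a bounded
nonconstant network $s:\R\to\R$. If $\sigma$ is itself bounded and nonconstant,
like $\tanh$ or the sigmoid, take $s=\sigma$. For ReLU, take
$s(t)=\sigma(t)-\sigma(t-1)$. This covers all the activations named in \cite{PW}.
It also covers any continuous activation to which the proof of the main theorem
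there applies, since the clipping network used in that proof provides such an
$s$.

Let $\Sigma(n,r)$ be the space of finite sums
\[
z\in\R^n\;\longmapsto\;\sum_i c_i\,s(a_i\cdot z+b_i),
\qquad a_i\in\R^n,\ b_i\in\R,\ c_i\in\R^r .
\]
Its elements are \emph{bounded and continuous}. They are feedforward networks
with activation $\sigma$ and the same depth as $s$, hence with one hidden layer in
the examples above. We use Hornik's classical theorems \cite[Theorems 1 and 2]{H},
applied to each coordinate:
\begin{itemize}
\item[(H1)] For every finite Borel measure $\rho$ on $\R^n$, the space
$\Sigma(n,r)$ is dense in $L^2(\rho;\R^r)$.
\item[(H2)] Every continuous map from a compact subset of $\R^n$ to $\R^r$ is a
uniform limit, on that subset, of elements of $\Sigma(n,r)$.
\end{itemize}
The main theorem uses only (H1), whereas \cite{PW} uses (H2). This exchange hides
no work. Both facts follow from the same duality argument, which we give in
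Section \ref{sec:prooffin} for $\tanh$, the sigmoid and ReLU.

\subsection{Mean-field networks}

\paragraph{Bin density networks.}
Let $\Kc\subset\R^d$ be a compact box with volume $|\Kc|>0$. Cutting each side into
$N$ equal parts gives $K=N^d$ bins ${\rm Bin}(j)$, with centres $x_j$ and volume
$h=|\Kc|/K$. For $\bop$ in $\Dc_K:=h^{-1}\Sc_K$, let $\Lc_D(\bop)$ be the
probability measure on $\Kc$ whose density equals $p_j$ on ${\rm Bin}(j)$. A
measure $\mu$ with density $\mrp^\mu$ is passed to the network through the vector
\[
\bop^\mu=\Big(\frac{\mrp^\mu(x_j)}{h\sum_{i}\mrp^\mu(x_i)}\Big)_{j\le K}\in\Dc_K,
\]
which is defined when the denominator is positive.

Let $\bar\omega$ be a nondecreasing function on $\R_+$ with
$\bar\omega(0+)=\bar\omega(0)=0$, and fix $t_0>0$. We write
$\Dc_c^{\bar\omega}(\Kc)$ for the probability measures on $\Kc$ with a density
that satisfies
\[
|\mrp^\mu(x)-\mrp^\mu(y)|\le\bar\omega(t)
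\qquad\text{whenever } x,y\in\Kc \text{ and } |x-y|\le t\le t_0 .
\]

\begin{Theorem}[{\cite[Theorem 2.1]{PW}}]\label{thm:bin}
Suppose that $V:\R^d\times\Pc_2(\R^d)\to\R^p$ is continuous, and let $\eps>0$. One
can find a number of bins $K$ and a network $\Phi\in\Sigma(d+K,p)$ with
\[
|V(x,\mu)-\Phi(x,\bop^\mu)|\le\eps
\qquad\text{for all }x\in\Kc,\ \mu\in\Dc_c^{\bar\omega}(\Kc).
\]
\end{Theorem}
\noindent{\bf Proof.} Given in Section \ref{sec:proofbin}. \ep

\begin{Remark}
In \cite{PW} the bound by $\bar\omega$ is imposed on a neighbourhood of $t=0$. The
proof there uses one neighbourhood for all $\mu$, which is our $[0,t_0]$, and the
statement is false otherwise. Indeed, take $\Kc=[0,1]$ and
$\bar\omega(t)=\sqrt t$, so that every Lipschitz density would be allowed. Given
$K$, choose Lipschitz probability densities $u_0$ and $u_1$, supported in
$[0,\frac14]$ and $[\frac34,1]$, that vanish at all bin centres. The two densities
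$3x(1-x)+\frac12u_i(x)$ have the same vector $\bop^\mu$, and their means differ by
at least $\frac14$. So the mean could not be approximated with error less than
$\frac18$.
\end{Remark}

\paragraph{Cylindrical networks.}
Here the measure enters through the average $\langle\varphi,\mu\rangle$ of an inner
network $\varphi$, which is passed together with $x$ to an outer network $\Psi$. No
condition is placed on the support or on the density of $\mu$.

\begin{Theorem}[{\cite[Theorem 2.2]{PW}}]\label{thm:cyl}
Suppose that $\nu$ is a Borel probability measure on $\Pc_2(\R^d)$, and that
$V:\R^d\times\Pc_2(\R^d)\to\R^p$ is continuous with
$\int|V(\cdot,\mu)|_\mu^2\,\nu(\dd\mu)<\infty$. Given $\eps>0$, one can find
$k\ge1$ and networks $\varphi\in\Sigma(d,k)$ and $\Psi\in\Sigma(d+k,p)$ with
\begin{equation}\label{eq:goal}
\int_{\Pc_2(\R^d)}
\big|V(\cdot,\mu)-\Psi(\cdot,\langle\varphi,\mu\rangle)\big|_\mu^2\,\nu(\dd\mu)
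\le\eps .
\end{equation}
\end{Theorem}
\noindent{\bf Proof.} Given in Section \ref{sec:proofcyl}. \ep

\begin{Remark}
Of the original proof we keep only the truncation of $V$ and two appeals to
finite-dimensional approximation. We drop the density of cylindrical polynomials,
the uniform continuity estimates, the choice of a compact set, the clipping lemma
and the splitting of the error into two regions.

Dropping the compact set also closes a gap. Step 2 of \cite[Appendix A.2]{PW}
selects a compact $\Kc\subset\R^d$ such that the measures supported in $\Kc$ have
$\nu$-probability close to one. If $\nu$ is the Dirac mass at a nondegenerate
Gaussian law, this probability is zero for every $\Kc$. That route can be repaired
by proving a uniform theorem on general compact subsets of $\Pc_2(\R^d)$. The proof
below applies to every $\nu$ as it stands.
\end{Remark}

\begin{Remark}
Theorem \ref{thm:cyl} remains true when $V$ is only Borel measurable. Continuity of
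$V$ serves only to produce a bounded continuous $U$ satisfying \eqref{eq:trunc}.
Such a $U$ always exists, because bounded continuous functions are dense in $L^2$
of any finite Borel measure on a metric space. This covers the discontinuous
function $V(x,\mu)=\mu((-\infty,x])$, which is Case E of the numerical tests in
\cite{PW}.
\end{Remark}

\appendix

\section{Proofs of the approximation theorems}\label{sec:app}

We shall use a standard coupling bound. Let $\mu$ and $\mu'$ be probability
measures carried by one set of diameter $D<\infty$, with densities $g$ and $g'$
relative to a measure $\lambda$. Leave their common mass $\min(g,g')\lambda$ in
place. The remaining mass is $\frac12\int|g-g'|\,\dd\lambda$, and any coupling of
the two remainders moves it by at most $D$. Hence
\begin{equation}\label{eq:tv}
\Wc_2^2(\mu,\mu')\le\frac{D^2}{2}\int|g-g'|\,\dd\lambda .
\end{equation}

\subsection{Proof of Theorem \ref{thm:bin}}\label{sec:proofbin}

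The two steps are those of \cite{PW}. The only saving here is that \eqref{eq:tv}
replaces the use of $\Wc_1$ and of Kantorovich--Rubinstein duality.

\medskip

\noindent{\it Step 1: Choice of the bins.}
Let $D$ be the diameter of $\Kc$, and put $\eta_N=|\Kc|\,\bar\omega(D/N)$, which
tends to $0$. Take $N$ so large that $D/N\le t_0$ and $\eta_N<1$. For
$\mu\in\Dc_c^{\bar\omega}(\Kc)$, set $g=\sum_j\mrp^\mu(x_j)1_{{\rm Bin}(j)}$ and
$c=\int g\,\dd x$. Each bin has diameter $D/N$, so
\[
|1-c|\le\int_\Kc|\mrp^\mu-g|\,\dd x\le\eta_N .
\]
Thus $c>0$, the vector $\bop^\mu$ is defined, and $\Lc_D(\bop^\mu)$ has density
$g/c$. Since $\int|g-g/c|\,\dd x=|c-1|\le\eta_N$, the bound \eqref{eq:tv} gives
$\Wc_2^2(\mu,\Lc_D(\bop^\mu))\le D^2\eta_N$. The probability measures on $\Kc$ form
a $\Wc_2$-compact set $\Pc(\Kc)$ \cite[Chapter 6]{V}, so $V$ is uniformly
continuous on $\Kc\times\Pc(\Kc)$. We can therefore fix $N$ with
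\[
|V(x,\mu)-V(x,\Lc_D(\bop^\mu))|\le\eps/2
\qquad\text{for all }x\in\Kc,\ \mu\in\Dc_c^{\bar\omega}(\Kc).
\]

\noindent{\it Step 2: Choice of the network.}
By \eqref{eq:tv}, the map $(x,\bop)\mapsto V(x,\Lc_D(\bop))$ is continuous on the
compact set $\Kc\times\Dc_K$. By (H2), some $\Phi\in\Sigma(d+K,p)$ is within
$\eps/2$ of it on this set. Adding the two errors proves the theorem. \ep

\subsection{Proof of Theorem \ref{thm:cyl}}\label{sec:proofcyl}

Draw a random measure $\bom$ with law $\nu$ and then, given $\bom$, a point $X$ with
law $\bom$. (This is legitimate because $\mu\mapsto\langle\phi,\mu\rangle$ is
continuous for bounded continuous $\phi$, hence Borel for bounded Borel $\phi$ by
the monotone class theorem.) Write $\|Y\|=(\E|Y|^2)^{1/2}$ and $\eta=\sqrt\eps/4$.
Then \eqref{eq:goal} reads
\[
\|V(X,\bom)-\Psi(X,\langle\varphi,\bom\rangle)\|\le4\eta .
\]
Truncate each coordinate of $V$ to $[-M,M]$. For $M$ large, dominated convergence
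shows that the resulting bounded continuous function $U$ satisfies
\begin{equation}\label{eq:trunc}
\|V(X,\bom)-U(X,\bom)\|\le\eta .
\end{equation}

\noindent{\it Step 1: Quantization.}
Let $x_1,x_2,\dots$ be a dense sequence in $\R^d$. For $j\le k$, let $B_j^k$ be the
Borel set of points whose nearest neighbour among $x_1,\dots,x_k$ is $x_j$, with
ties going to the smallest index. Define
\[
f_k=(1_{B_1^k},\dots,1_{B_k^k}),\qquad
F_k(x,\pi)=U\Big(x,\sum_{j=1}^k\pi_j\delta_{x_j}\Big)\quad\text{for }\pi\in\Sc_k .
\]
By \eqref{eq:tv} with the counting measure, $F_k$ is continuous on the closed set
$\R^d\times\Sc_k$. We extend it by zero to a bounded Borel function on $\R^{d+k}$.

Moving each point to its nearest neighbour shows that, for every
$\mu\in\Pc_2(\R^d)$,
\[
\Wc_2^2\Big(\mu,\sum_{j=1}^k\mu(B_j^k)\delta_{x_j}\Big)
\le\int\min_{j\le k}|x-x_j|^2\,\mu(\dd x)\;\longrightarrow\;0
\qquad(k\to\infty),
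\]
since the integrand tends to $0$ and is at most $|x-x_1|^2$. As $U$ is continuous,
$F_k(x,\langle f_k,\mu\rangle)\to U(x,\mu)$ for every $(x,\mu)$. As $U$ is bounded,
dominated convergence lets us fix $k$ with
\begin{equation}\label{eq:quant}
\|U(X,\bom)-F_k(X,\langle f_k,\bom\rangle)\|\le\eta .
\end{equation}

\noindent{\it Step 2: The outer network.}
Apply (H1) to $F_k$, with $\rho$ the law of the random vector
$(X,\langle f_k,\bom\rangle)\in\R^{d+k}$. This gives $\Psi\in\Sigma(d+k,p)$ with
\begin{equation}\label{eq:outer}
\|F_k(X,\langle f_k,\bom\rangle)-\Psi(X,\langle f_k,\bom\rangle)\|\le\eta .
\end{equation}

\noindent{\it Step 3: The inner network.}
Apply (H1) to $f_k$, with $\rho$ the law of $X$. This gives networks
$\varphi_\ell\in\Sigma(d,k)$ with $\|\varphi_\ell(X)-f_k(X)\|\le2^{-\ell}$ for
$\ell\ge1$. By Jensen's inequality,
\[
\E\big|\langle\varphi_\ell-f_k,\bom\rangle\big|^2
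\le\E\big\langle|\varphi_\ell-f_k|^2,\bom\big\rangle
=\E|\varphi_\ell(X)-f_k(X)|^2\le4^{-\ell}.
\]
These bounds are summable, so
$\langle\varphi_\ell,\bom\rangle\to\langle f_k,\bom\rangle$ almost surely. The
network $\Psi$ is fixed, bounded and continuous. By dominated convergence,
$\varphi=\varphi_\ell$ with $\ell$ large satisfies
\begin{equation}\label{eq:inner}
\|\Psi(X,\langle f_k,\bom\rangle)-\Psi(X,\langle\varphi,\bom\rangle)\|\le\eta .
\end{equation}
Adding \eqref{eq:trunc}, \eqref{eq:quant}, \eqref{eq:outer} and \eqref{eq:inner}
proves the theorem. \ep

\subsection{Proof of (H1) and (H2) for the usual activations}\label{sec:prooffin}

The following argument is due to Cybenko \cite{C} and Hornik \cite{H}. We include
it only to show how little lies behind the citation. Assume that $s$ has distinct
limits at $-\infty$ and $+\infty$, as it does for $\tanh$, the sigmoid and ReLU. It
suffices to treat $r=1$. Since $\Sigma(n,1)$ contains the constants, we may take
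the limits to be $0$ and $1$.

If (H1) fails, some nonzero $g\in L^2(\rho)$ is orthogonal to $\Sigma(n,1)$. Then
$\gamma=g\rho$ is a nonzero finite signed measure that annihilates $\Sigma(n,1)$. If
(H2) fails, the Hahn--Banach and Riesz theorems give such a $\gamma$. For
$a\in\R^n$ and $t\in\R$,
\[
s\big(\ell(a\cdot z-t)+\sqrt\ell\,\big)\;\longrightarrow\;1_{\{a\cdot z\ge t\}}
\qquad(\ell\to\infty),
\]
boundedly and for every $z$. So the image of $\gamma$ under $z\mapsto a\cdot z$
vanishes on all half-lines $[t,\infty)$, and is therefore zero. Hence
$\int e^{ia\cdot z}\gamma(\dd z)=0$ for all $a$. By uniqueness of Fourier
transforms $\gamma=0$, a contradiction. \ep

\end{document}
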